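# Which Utilities Can Query Recommendations Optimize?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anagnostopoulos, Becchetti, Castillo and Gionis cast query recommendation as the problem of adding $k$ shortcuts per node to a query-flow graph, so as to maximize the expected utility of a session. They treat two utilities, the sum of the scores visited and the last score, and suggest that others can be substituted. We determine how far this is true, for independent clicks and a fixed finite set of scores.

Every utility of polynomial growth falls into one of three explicit classes. In the first, one table of recommendations is optimal for all initial distributions. In the second, the optimum depends on the initial distribution, but queries can be optimized separately. Both cases take polynomial time if the utility is finite-state, or if it is rational-valued and the graph is acyclic of bounded depth. In the third, the problem is NP-hard to approximate within an additive constant, even for $k=1$ on acyclic graphs of bounded depth. This class contains every exponentially recency-weighted sum strictly between the two original utilities.

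For bounded monotone utilities with a neutral score, we also find the exact hardness threshold on general graphs. It is the worst-case gap between tables and recommenders that remember the session. If repeating a single score adds nothing, we give a closed form and a matching algorithm. For example, unless P = NP, the best ratio for covering $d$ topics is exactly $d$.

**Categories and Subject Descriptors**

H.3.3 [**Information Systems**]: Information Search and Retrieval; F.2.2 [**Theory of Computation**]: Nonnumerical Algorithms and Problems

## 1. INTRODUCTION

A recommendation shown next to a list of search results can redirect the whole remainder of a session. Anagnostopoulos et al. [2] built an optimization framework on this observation. The user performs a random walk on the query-flow graph, each query carries a fixed list of recommendations that perturb the walk, and the goal is to maximize the expected utility of the resulting path.

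The utilities studied in [2] are the sum of the scores on the path and the score of its last query. Many others are plausible. A user who tries "`rome hotels`" and then "`rome apartments`" may care only about the best page she saw. She may also value the number of topics covered, or remember recent pages better than early ones. The conclusions of [2] list the definition of utility among the ingredients that can be changed. The same paper proves, for the last score, that optimal single-step recommendations do not depend on the initial distribution. It asks whether multi-step optima depend on that distribution, and whether choices at different nodes interact.

In this paper we answer these questions as a function of the utility.

- First, we divide all utilities of polynomial growth into three classes (Theorem 5.1). In class I neither complication arises. In class II only the dependence on the initial distribution arises. In class III the choices interact, and approximation within an additive constant is NP-hard.
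- Second, for bounded monotone utilities with a neutral score, we locate the threshold of approximability (Theorem 5.3). Letting the recommender remember the session gives an efficiently computable upper bound on the optimum. Beating the worst-case accuracy of this bound is NP-hard.
- Last, when repeating a single score adds nothing, we evaluate the threshold and attain it with an algorithm based on optimal stopping (Theorem 5.4).

**Assumptions.** The click probability of a recommendation does not depend on the others shown, as in the greedy algorithm and the experiments of [2]. The NP-hardness proof of [2] encodes a hard problem in that dependence. Our lower bounds come from the utility alone, so they also hold in the more general click model. The utility and its finite set of scores are fixed, and the graph is the input.

The hard instances of Theorem 5.1 have sessions of bounded length. If extending a session never hurts, they can also have termination probabilities as high as those measured in [2]. The hard instances of Theorems 5.3 and 5.4 use cycles, long sessions and click probabilities equal to 1.

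**Applications.** Weight the $i$-th of $\ell$ queries by $\lambda^{\ell-i}$. The values $\lambda=0$ and $\lambda=1$ give the two utilities of [2], both solvable in polynomial time. Every $\lambda\in(0,1)$ is hard to approximate. So are the average score, the best score with three or more score levels, and session DCG [12].

**Roadmap.** Section 2 reviews earlier work. Sections 3 and 4 give the model and the problem. Section 5 states the results, Section 6 applies them to specific utilities, and Section 7 concludes. The proofs are in the appendix.

## 2. PREVIOUS WORK

**Query recommendations and link optimization.** The query-flow graph is due to Boldi et al. [4], and the problem we study to [2]. For the two utilities of [2] and independent clicks, the problem is a transient Markov decision process (MDP). Its tractability and its independence of the initial distribution then follow from standard theory [19]. The same connection was used for PageRank optimization in [5, 6]. We claim no novelty for these two cases.

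**Utilities that need no memory.** Pitis [17] and Shakerinava and Ravanbakhsh [21] characterize the preferences over futures that do not depend on the past. They are generated by a reward and a multiplier per transition, and they admit memoryless optimal policies. Marthe et al. [16] study which functionals of the total reward dynamic programming can handle. The characterization in [21] is the closest predecessor of class I. It does not address the cost of finding the best memoryless policy when the axiom fails.

In the model of [2], failure of that axiom does not imply hardness. Recommendations can only prolong a session, and they can always be withheld. This enlarges class I and creates class II.

**Hardness of memoryless control.** Optimizing memoryless policies is hard under partial observation [14, 15] and under subprocess constraints [8]. Prajapat et al. [18] prove a nearly logarithmic inapproximability factor for submodular rewards over a finite horizon. In these results the observations, constraints or reward function are part of the input. Ours hold for each fixed utility.

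In a deterministic graph, a memoryless policy follows a simple path until it cycles. The nearest classification known to us is therefore the trichotomy for regular simple path queries of Bagan et al. [3], whose hard cases come from disjoint paths [7]. The boundaries differ: finite languages are easy there, while our problem is already hard for sessions of bounded length.

**Gaps and thresholds.** The principle that the gap of a relaxation can equal the hardness threshold is familiar from Raghavendra's theorem on constraint satisfaction [20]. Our reduction needs only the NP-hardness of an exact problem. The upper bound in Theorem 5.4 follows the classical maximal-inequality route to prophet inequalities for dependent variables; see Hill and Kertz [11]. Our contribution there is the matching computational lower bound.

## 3. USER-BEHAVIOR MODEL

### 3.1 Query reformulation graph

Let $V$ be a set of $n$ queries. Query $q$ has a *label* $w(q)$ in a fixed finite set $\Sigma$, representing a score or a topic. The first query is drawn from a distribution $\pi_0$. Without recommendations, a user at $q$ moves to $q'$ with probability $\mathbf P_{q,q'}$ and terminates with probability $\tau_q=1-\sum_{q'}\mathbf P_{q,q'}\ge0$.

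### 3.2 Query-recommendation model

A *slate* is a set $Q$ of at most $k$ queries. Showing $Q$ at $q$ changes the transition probabilities to
$$\mathbf P^Q_{q,q'}=\mathbf P_{q,q'}+\rho_{q,q'}\,[q'\in Q].$$
Here $\rho_{q,q'}\ge0$, $\rho_{q,q}=0$, and $\sum_{q'\in Q}\rho_{q,q'}\le\tau_q$ for every slate. This is the set-independent case of properties (i)–(iii) in [2]. In our constructions, unspecified entries of $\mathbf P$ and $\rho$ are zero.

A *table* assigns a slate to each query. We assume that under every table the session ends with probability 1, from every query.

It follows that session lengths have a uniform geometric tail, even if slates are chosen randomly and with memory. Indeed, let $V_0=\emptyset$, and let $V_{i+1}$ contain the queries at which every slate gives positive probability of terminating or entering $V_i$. If $V_n\ne V$, some table traps the user outside $V_n$. So $V_n=V$, and the probability of terminating within the next $n$ steps is bounded away from zero.

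An instance has *depth at most $D$* if the graph of pairs with $\mathbf P_{q,q'}+\rho_{q,q'}>0$ is acyclic and its paths have at most $D$ nodes.

## 4. PROBLEM STATEMENT

### 4.1 Problem input

An instance is $I=(V,w,\mathbf P,\rho,k,\pi_0)$, with rational probabilities. The labels of a session spell a word over $\Sigma$. The *history* of a user is the word spelled so far, including the label of her current query.

### 4.2 Objective functions

A *utility* is a function $U:\Sigma^+\to\mathbb R$ with $|U(x)|$ bounded by a polynomial in the length of $x$.

We call $U$ *finite-state* if it is computed by a deterministic finite automaton whose transitions carry rational rewards and rational multipliers in $[0,1]$. That is,
$$U(a_1\cdots a_\ell)=\sum_{i=1}^{\ell}\gamma_1\cdots\gamma_{i-1}f_i,$$
where $f_i$ and $\gamma_i$ are the reward and multiplier of the $i$-th transition. Examples are the sum, the last score and the best score (for rational scores), and the number of distinct labels.

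**Multi-step query recommendation.** The *value* $\mathrm{val}(\sigma)$ of a table $\sigma$ is the expected utility of the session. The problem is to find a table of maximum value, which we denote by $\mathrm{OPT}(I)$.

**Adaptive recommendation.** An *adaptive strategy* chooses the slate from the current query and the history. The supremum of the values of such strategies is $\mathrm{ADAPT}(I)\ge\mathrm{OPT}(I)$. We use it only as a relaxation. All hardness results are relative to $\mathrm{OPT}$.

## 5. ALGORITHMS AND LOWER BOUNDS

### 5.1 Classifying the utilities

The gain from continuing a history $h$ by a word $x$ is
$$R_h(x)=U(hx)-U(h).$$

- A pair of labels $(a,b)$ is *useful* if $R_h(x)>0$ for some $h$ ending in $a$ and some $x$ beginning with $b$. Let $S_a$ be the set of words whose first label $b$ makes $(a,b)$ useful.
- A history $h$ ending in $a$ is *active* if $R_h$ is not identically zero on $S_a$.
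- Two active histories ending in $a$ *disagree* if their gains on $S_a$ are not positive multiples of each other. The label $a$ is then *contested*.
- A history is *warm* if two consecutive labels in it form a useful pair, and *cold* otherwise.

A useful pair is a step that may be worth recommending. A warm history is thus one whose frequency the recommender may have reason to change.

The utility is of **class I** if no two histories disagree. It is of **class III** if some warm history disagrees with another history. Otherwise it is of **class II**.

Being positive multiples is an equivalence relation. Hence *every active history ending in a contested label disagrees with some history*.

**Optimizing in classes I and II.** Let $W(h,q)$ be the best expected final utility that adaptive strategies can achieve for a user at $q$ with history $h$. Put
$$G(h,q')=W(h\,w(q'),q')-U(h).$$
Conditioning on the next step gives
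$$W(h,q)=U(h)+\sum_{q'}\mathbf P_{q,q'}G(h,q')+\max_Q\sum_{q'\in Q}\rho_{q,q'}G(h,q').\tag{1}$$
Let $p^\sigma(h,q)$ be the probability under table $\sigma$ that the user is at some time at $q$ with history $h$. We write $p^\emptyset$ for the table that recommends nothing. For each uncontested label $a$ in which an active history ends, fix one such history $h_a$.

```
Algorithm MSQR-Lookahead
Require: instance I; U of class I or II
 1: for each query q, with label a = w(q) do
 2:    if a is contested then
 3:       score(q') = sum over cold h of p^∅(h,q) G(h,q')
 4:    else if h_a is defined then score(q') = G(h_a,q')
 5:    else score(q') = 0
 6:    C = {q' : (a,w(q')) is useful and ρ(q,q') score(q') > 0}
 7:    recommend the min(k,|C|) queries of C with
       largest ρ(q,q') score(q')
```
Figure 1: Exact algorithm for classes I and II.

THEOREM 5.1. *Let $U$ be a utility.*

*(a) If $U$ is of class I, every instance has one table whose value equals $\mathrm{ADAPT}$ for all initial distributions.*

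*(b) If $U$ is of class I or II, `MSQR-Lookahead` returns an optimal table. It runs in polynomial time on all instances if $U$ is finite-state, and on instances of any fixed depth if $U$ is rational-valued.*

*(c) If $U$ is of class II or III, there are a graph and two initial distributions with no common optimal table. Only one query of this graph admits recommendations.*

*(d) If $U$ is of class III, there are constants $\varepsilon>0$ and $D$ for which it is NP-hard to find a table of value at least $\mathrm{OPT}-\varepsilon$, even with $k=1$ and depth at most $D$.*

Parts (a) and (c) show that Fact 5.2 of [2], on independence of the initial distribution, extends to exactly the utilities of class I. Parts (b) and (d) give a complexity dichotomy for finite-state utilities, and for all rational-valued utilities at bounded depth. For nonnegative $U$, part (d) also excludes a polynomial-time approximation scheme, since $\mathrm{OPT}$ is bounded on its instances.

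The experiments of [2] report average termination probabilities of about 0.84 with recommendations and 0.90 without. High termination probabilities do not remove the hardness.

COROLLARY 5.2. *Let $U$ be of class III, with $R_h(x)\ge0$ for all $h$ and $x$. For every fixed rational $\kappa\in(0,1)$, Theorem 5.1(d) holds, with constants depending on $\kappa$, on instances in which every query ends the session with probability at least $1-\kappa$ under every slate.*

### 5.2 Exact approximation thresholds

Call $U$ *cumulative* if it satisfies three conditions:

- It takes values in $[0,1]$, with value 0 assigned to the empty word.
- Inserting a label anywhere in a word never decreases it.
- There is a *neutral* label $0$ whose insertion never changes it.

The *memory gap* of $U$ is the function
$$\Gamma_U(s)=\sup\{\mathrm{ADAPT}(I):\mathrm{OPT}(I)\le s\}.$$

THEOREM 5.3. *Fix a cumulative utility $U$ and rationals $0<s<c$. Consider the problem of distinguishing $\mathrm{OPT}\ge c$ from $\mathrm{OPT}\le s$ on general instances.*

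*(a) If $c>\Gamma_U(s)$, it is solvable in polynomial time.*

*(b) If $c<\Gamma_U(s)$, it is NP-hard, even with $k=1$.*

The reduction stores the memory of an adaptive strategy in the user's position in the graph. Before each original query, the user crosses a *switch* built from a set-splitting instance. If that instance is splittable, a table can carry the memory through the switch intact. Otherwise, every table that keeps users in the switch sends almost all of them to one exit. It would not suffice to make the exit independent of the entrance. On a graph with cycles, a random exit would let a table simulate a fresh random slate at each visit.

Part (a) estimates the optimum but does not produce a table. For the following utilities we can do both. Call a cumulative utility *idempotent* if $U(aa\cdots a)=U(a)$ for every label $a$. For $y\ge0$ let
$$F(y)=\sup\{U(x):\text{every label } a \text{ of } x \text{ has } U(a)\le y\}.$$

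THEOREM 5.4. *Let $U$ be cumulative, idempotent and not identically zero, with $U(a)$ rational for each label $a$. Then for all $s>0$,*
$$\Gamma_U(s)=s\int_s^\infty\frac{F(y)}{y^2}\,dy.$$
*Let $r_U=\int_0^\infty F(y)\,y^{-2}\,dy$. If $r_U$ is finite, a polynomial-time algorithm finds a table of value at least $\mathrm{ADAPT}/r_U$. For every constant $r$ with $1\le r<r_U$, finding a table of value at least $\mathrm{OPT}/r$ is NP-hard.*

## 6. COMPARING UTILITY FUNCTIONS

### 6.1 Classes of common utilities

| $U(a_1\cdots a_\ell)$ | Labels | Class |
|---|---|---|
| Sum, last score, or a linear combination of them | any scores | I |
| $\sum_i\lambda^{\ell-i}a_i$ with $0<\lambda<1$ | $\{0,1\}$ | III |
| Average score | $\{0,1\}$ | III |
| Best score; number of distinct labels | $\{0,1,2\}$ | III |
| $\sum_i d_ia_i$ with $0<d_i\le1$ | $\{0,1\}$ | I if $d_2,d_3,\dots$ is geometric; otherwise III |

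In the first row, $R_h$ depends only on the last label of $h$.

In the next three rows every pair $(0,b)$ is useful, so the history $00$ is warm. Both $00$ and $10$ are active. They disagree, because one gain vanishes where the other does not. In the second and third rows, $R_{00}(0)=0>R_{10}(0)$. In the fourth, $R_{00}(1)>0=R_{10}(1)$.

In the last row all pairs are useful and all histories are active. Histories of lengths $i$ and $i'$ with the same last label agree exactly when $(d_{i+j})_{j\ge1}$ and $(d_{i'+j})_{j\ge1}$ are proportional. If $d_2,d_3,\dots$ is geometric, this always holds. Otherwise $0$ and $00$ disagree. In particular, the logarithmic discount of session DCG [12] is of class III.

Class II is not empty. Over the labels $\{a,b,c,d\}$, let
$$U(x)=-2\,[\,|x|\ge2\,]+[x\text{ begins with }cab]-[x\text{ begins with }dab].$$
The only useful pair is $(a,b)$. The only active histories are $ca$ and $da$, which disagree and are cold.

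### 6.2 Two exact ratios

**Diversity.** Suppose that each query is neutral or belongs to one of $d$ topics, and let $U$ be the fraction of topics seen. Then $F(y)=[y\ge1/d]$ and $r_U=d$. The algorithm of Theorem 5.4 simply maximizes the probability of seeing one topical query. Unless P = NP, no polynomial-time algorithm has a better worst-case ratio.

**Best query.** Let $U$ be the largest score seen, with rational scores $0=w_0<w_1<\dots<w_m\le1$. Then $F(y)$ is the largest score not exceeding $y$, and
$$r_U=\sum_{j=1}^m\Bigl(1-\frac{w_{j-1}}{w_j}\Bigr).$$
This tends to $1+\ln(w_m/w_1)$ as the scores become dense in $[w_1,w_m]$.

## 7. CONCLUSIONS

We have identified the utilities for which the framework of [2] keeps its two most convenient features, independence of the initial distribution and efficient optimization. Many natural session measures have neither, including the recency-weighted sums between the two original utilities. For cumulative utilities on general graphs, the threshold of approximability is the memory gap.

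Two questions remain. For cumulative utilities that are not idempotent, we have neither a general formula for $\Gamma_U$ nor an algorithm that constructs a table attaining it. We also do not know the best approximation constants in class III when sessions are short.

# APPENDIX

## A. THE TRACTABLE CLASSES

**Theorem 5.1(a) and (b).**

PROOF. Define
$$\mathrm{loss}(h,q,Q)=\max_{Q'}\sum_{q'\in Q'}\rho_{q,q'}G(h,q')-\sum_{q'\in Q}\rho_{q,q'}G(h,q')\ \ge0.$$
Follow a session under a table $\sigma$. Track $W(h,q)$ while the session runs, and its final utility afterwards. By (1), each step decreases this quantity in expectation by $\mathrm{loss}(h,q,\sigma(q))$. Geometric tails and polynomial growth allow us to sum over all steps. This gives the performance-difference identity (cf. [13])
$$\mathrm{ADAPT}-\mathrm{val}(\sigma)=\sum_{h,q}p^\sigma(h,q)\,\mathrm{loss}(h,q,\sigma(q)).\tag{2}$$

The number $G(h,q')$ is the supremum of $\mathbf E[R_h(x)]$, where $x$ is the word spelled from $q'$ onward. The set of achievable distributions of $x$ does not depend on $h$. Let $h$ end in $a=w(q)$, and call $q'$ useful if $(a,w(q'))$ is useful. Three facts follow.

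1. If $q'$ is not useful, then $G(h,q')\le0$.
2. If $q'$ is useful and $h$ is inactive, then $G(h,q')=0$.
3. If $h$ is active and $a$ is uncontested, then $G(h,\cdot)$ is a positive multiple of $G(h_a,\cdot)$ on the useful queries.

Let $\sigma^*$ be the table of the algorithm. It recommends only useful queries, so its loss is zero unless $h$ is active and $a$ is contested. In class I this never happens, and $\sigma^*$ does not depend on $\pi_0$. This proves (a).

In class II, every active history ending in a contested label is cold. Recommendations only increase transition probabilities between queries, so $p^\sigma\ge p^\emptyset$ for every $\sigma$. By (2),
$$\mathrm{ADAPT}-\mathrm{val}(\sigma)\ \ge\sum_{q:\ w(q)\text{ contested}}\ \ \sum_{h\text{ cold}}p^\emptyset(h,q)\,\mathrm{loss}(h,q,\sigma(q)).\tag{3}$$
A cold history uses no transition that $\sigma^*$ changes. Hence (3) is an equality for $\sigma^*$. By fact 1 and the definition of the score, $\sigma^*(q)$ minimizes each inner sum. Thus $\sigma^*$ is optimal.

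It remains to compute the scores. The useful pairs, the contested labels and the words $h_a$ are finite data that depend only on $U$. At fixed depth, only a constant number of histories are needed, and (1) is solved by backward induction.

Now let $U$ be finite-state. Write $z\cdot b$ for the state reached from $z$ on label $b$, and $f(z,b)$ and $\gamma(z,b)$ for the reward and multiplier. Let $z(h)$ be the state after reading $h$, and $\gamma(h)$ the product of the multipliers along the way. Then $G(h,q')=\gamma(h)\,G'(z(h),q')$, where
$$G'(z,q')=f(z,w(q'))+\gamma(z,w(q'))\,Y(z\cdot w(q'),q'),$$
$$Y(z,q)=\max_Q\sum_{q'}\mathbf P^Q_{q,q'}\,G'(z,q').$$
These are the optimality equations of a transient MDP with $O(n)$ states. Its value $Y$ is the least solution of the linear inequalities obtained by requiring "$\ge$" for every $Q$. A violated inequality can be found by sorting the numbers $\rho_{q,q'}G'(z,q')$. So the ellipsoid method computes $Y$, and with it $\mathrm{ADAPT}$, in polynomial time.

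Finally, consider the sums $\sum p^\emptyset(h,q)\gamma(h)$ over cold $h$ with $z(h)=z$. They are the expected numbers of visits to $(z,q)$ in a transient chain, obtained by deleting the transitions whose label pair is useful and scaling the others by their multipliers. One linear system gives them all. $\square$

## B. THE HARD CLASS

Fix a label $a$. A *continuation* is a finite nonnegative rational combination $\mu$ of words of $S_a$ that share their first label. The zero combination is allowed. Write $|\mu|$ for its total mass, and extend $R_h$ linearly to continuations.

LEMMA B.1. *Suppose that $h$ ends in $a$ and disagrees with some history. Then there are a history $h'$ ending in $a$ and continuations $\mu_1,\mu_2$ such that:*

*(C1) $R_h(\mu_1)>R_h(\mu_2)$ and $R_{h'}(\mu_2)>R_{h'}(\mu_1)$;*

*(C2) one of $\mu_1,\mu_2$ is zero, or all four numbers in (C1) are nonnegative.*

PROOF. Suppose not. Then the following hold for all $h'$ ending in $a$ and all continuations $\mu,\nu$.

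(i) $R_h(\mu)R_{h'}(\mu)\ge0$.

Otherwise $\mu$ and $0$, in a suitable order, satisfy (C1) and (C2).

(ii) If $R_h(\mu)>0$ and $R_{h'}(\nu)>0$, then $R_h(\mu)R_{h'}(\nu)\le R_{h'}(\mu)R_h(\nu)$.

Indeed, all four numbers are nonnegative by (i). If the inequality failed, some rational $t>0$ would satisfy $R_{h'}(\mu)<tR_{h'}(\nu)$ and $tR_h(\nu)<R_h(\mu)$. Then $(\mu,t\nu)$ would satisfy (C1) and (C2).

For each useful pair $(a,b)$, choose a word $x_b$ beginning with $b$ and a history $h^b$ ending in $a$ with $R_{h^b}(x_b)>0$.

We first find $\mu_0$ with $R_h(\mu_0)>0$. Since $h$ is active, $R_h(x)\ne0$ for some $x\in S_a$, beginning with $b$, say. If $R_h(x)>0$, take $\mu_0=x$. Otherwise, for small rational $\epsilon>0$ we have $R_{h^b}(x_b+\epsilon x)>0$. By (i), $R_h(x_b)\ge-\epsilon R_h(x)>0$, and we take $\mu_0=x_b$.

Applying (ii) to $\mu_0$, $x_b$ and $h^b$ now shows that $R_h(x_b)>0$ for every useful pair $(a,b)$.

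Fix any $h'$ ending in $a$. On continuations with $R_h(\mu)>0$, the ratio $R_{h'}(\mu)/R_h(\mu)$ is nonnegative by (i). It is also constant, since a continuation $\nu$ with a larger ratio than $\mu$ would violate (ii). Call this constant $\beta$.

For $x\in S_a$ beginning with $b$, both $x_b$ and $x_b+\epsilon x$ have positive $R_h$ when $\epsilon$ is small. By linearity, $R_{h'}(x)=\beta R_h(x)$. So $h'$ is inactive if $\beta=0$, and agrees with $h$ otherwise. As $h'$ was arbitrary, this contradicts the hypothesis. $\square$

We use two constructions, always with $k=1$.

*Offering a continuation.* For $\mu\ne0$, form the prefix tree of its words, rooted at their common first label. Choose $\mathbf P$ on the tree so that a user entering the root spells $x$ and terminates with probability $\mu(x)/|\mu|$. A query $q$ with $\tau_q\ge|\mu|$ *offers* $\mu$ if it has $\rho=|\mu|$ to the root of a private copy of this tree. Recommending that root adds exactly $R_h(\mu)$ to the expected utility of a user at $q$ with history $h$. The empty slate corresponds to $\mu=0$. Conditions (C1) and (C2) survive a common scaling, so $|\mu_1|$ and $|\mu_2|$ can be made as small as we wish.

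*Feeding a query.* To *feed* $q$ with mass $m$ of history $h$, we add a private path of probability-1 transitions that spells $h$ and ends at $q$, and put initial mass $m$ on its first node. If $h$ has one label, the path is $q$ itself. Masses are normalized at the end.

**Theorem 5.1(c).**

PROOF. Take $h,h',\mu_1,\mu_2$ from Lemma B.1. Let one query, with label $a$ and $\tau=1$, offer $\mu_1$ and $\mu_2$. Add feeding paths for $h$ and $h'$. The available options are $\mu_1$, $\mu_2$ and $0$. By (C1) and (C2), the only optimal option is $\mu_1$ when all the mass starts on the first path, and $\mu_2$ when it starts on the second. $\square$

**Theorem 5.1(d).**

PROOF. We reduce from vertex cover in cubic graphs, which is NP-hard to approximate within some constant factor larger than 1 [1].

*Choice of histories.* Let $h$ be a warm history that disagrees with another. Write $h=gt$ with $t=b_1\cdots b_r$, where the last label of $g$ and $b_1$ form a useful pair. Then there are a history $g^*$ with the same last label as $g$, and a word $x^*$ beginning with $b_1$, such that $R_{g^*}(x^*)>0$.

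If $g^*t$ is active, it also disagrees with some history, because its last label is contested. In this case replace $g$ by $g^*$ and $h$ by $g^*t$, and set $\Lambda=0$. Otherwise, choose a large rational $\Lambda>0$. In both cases
$$A:=R_g(x^*)+\Lambda R_{g^*}(x^*)>0,\qquad \Lambda R_{g^*t}(\mu)=0\ \text{ for every continuation }\mu.\tag{4}$$
Take $h',\mu_1,\mu_2$ from Lemma B.1 for $h$. Scale them so that $|\mu_1|,|\mu_2|\le\eta$, for a small rational $\eta>0$ fixed below.

*Construction.* Let the cubic graph have $N$ vertices. For each vertex $v$, create queries $v_1,\dots,v_r$ with labels $b_1,\dots,b_r$.

- With probability $1-\eta$, a user at $v_1$ spells the rest of $x^*$ on a private path and terminates. She terminates at once if $x^*=b_1$.
- With the remaining probability she moves to $v_2$ if $r\ge2$, and terminates if $r=1$.
- From $v_i$ with $2\le i<r$, she moves to $v_{i+1}$.

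Thus $\tau_{v_r}\ge\eta$. Let $v_r$ offer $\mu_1$ and $\mu_2$, and feed it with mass $\lambda$ of history $h'$, where $\lambda$ is fixed below.

For each edge $e=uv$, create a query $q_e$ carrying the last label of $g$, with $\tau=1$ and with $\rho=1$ to both $u_1$ and $v_1$. Feed it with mass 1 of history $g$ and mass $\Lambda$ of history $g^*$. The instance is acyclic, and its depth is bounded in terms of $U$.

*Values.* Put $p=\eta$ if $r\ge2$, and $p=1$ if $r=1$. Suppose that $v_r$ uses the option $\mu\in\{\mu_1,\mu_2,0\}$. A user who has history $y$ and then enters $v_1$ gains, in expectation,
$$(1-\eta)R_y(x^*)+\eta R_y(t)+pR_{yt}(\mu)$$
over $U(y)$. By (4), recommending $v_1$ at $q_e$ instead of nothing gains in total
$$(1-\eta)A+\eta\bigl(R_g(t)+\Lambda R_{g^*}(t)\bigr)+pR_h(\mu).$$
This tends to $A$ as $\eta\to0$. Fix $\eta$ so that it is positive for all three options. Then fix a rational $\lambda>0$ such that
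$$0<\Delta':=\lambda\bigl(R_{h'}(\mu_2)-R_{h'}(\mu_1)\bigr)\ \le\ \Delta:=p\bigl(R_h(\mu_1)-R_h(\mu_2)\bigr).$$

Take any table. By (C2), we can make every $v_r$ use $\mu_1$ or $\mu_2$ without lowering the value. Let $S$ be the set of vertices using $\mu_1$. Again without loss, we let each $q_e$ recommend an endpoint of $e$, in $S$ whenever possible. The unnormalized value is then
$$C-\Delta'\,|S|-\Delta\cdot\#\{\text{edges not covered by }S\},$$
where $C$ does not depend on $S$. Adding to $S$ an endpoint of an uncovered edge does not decrease this expression.

So every table yields, in polynomial time, a vertex cover $S$ for which $C-\Delta'|S|$ is at least the table's unnormalized value. Conversely, every cover $S$ yields a table of unnormalized value $C-\Delta'|S|$.

The total initial mass is $\bigl(\tfrac32(1+\Lambda)+\lambda\bigr)N$. A table within $\varepsilon$ of $\mathrm{OPT}$ therefore gives a cover within $O(\varepsilon N)$ of the minimum, with a constant that depends only on $U$. Every cover of a cubic graph has at least $N/2$ vertices. The resulting ratio is $1+O(\varepsilon)$, which is NP-hard to achieve for small $\varepsilon$. $\square$

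**Corollary 5.2.**

PROOF. Define increments by $\partial U(a)=U(a)$ and $\partial U(hb)=U(hb)-U(h)$. Let $\tilde U$ be the utility with increments $\partial\tilde U(x)=\kappa^{|x|-1}\partial U(x)$.

The gain $R_h(x)$ is the sum of $\partial U(hx')$ over the nonempty prefixes $x'$ of $x$. These increments are nonnegative, so $U$ and $\tilde U$ have the same useful pairs.

The set $S_a$ is closed under taking nonempty prefixes. Hence activity and agreement can be tested on the functions $x\mapsto\partial U(hx)$, $x\in S_a$, in place of $R_h$. Multiplying these functions by $\kappa^{|h|-1}\kappa^{|x|}$ preserves both vanishing and positive proportionality. So $\tilde U$ is of class III.

Take the hard instances for $\tilde U$ and multiply $\mathbf P$ and $\rho$ by $\kappa$. Under any table, the probability that the session begins with $x$ is multiplied by $\kappa^{|x|-1}$. Since
$$\mathbf E[U]=\sum_x\Pr[\text{the session begins with }x]\;\partial U(x),$$
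the value of a table for $U$ in the new instance equals its value for $\tilde U$ in the old one. $\square$

## C. THE MEMORY GAP IS THE THRESHOLD

**Theorem 5.3(a).**

PROOF. Choose a rational $\delta$ with $0<\delta<c-\Gamma_U(s)$, and let $U_\delta=\delta\lfloor U/\delta\rfloor$. Each set $\{x:U(x)\ge j\delta\}$ is closed under inserting labels. By Higman's lemma [10], every set of words over a finite alphabet has finitely many minimal elements in the subsequence order. So each of these finitely many sets is a regular language, and $U_\delta$ is finite-state.

Compute $\mathrm{ADAPT}$ for $U_\delta$ as in Appendix A. If $\mathrm{OPT}\ge c$, the result is at least $c-\delta$. If $\mathrm{OPT}\le s$, it is at most $\Gamma_U(s)<c-\delta$. $\square$

For part (b) we use SET SPLITTING, which is NP-complete [9]. The input consists of nonempty subsets $C_1,\dots,C_m$ of a finite set $\Omega$. It is *splittable* if $\Omega$ can be 2-colored with no $C_l$ monochromatic.

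Fix an integer $M\ge2$ and a rational $\delta\in(0,1)$, and set
$$p=\frac1{m(M-1)},\qquad B=Mp^{-M},\qquad \eta=\frac{\delta}{2B}.$$
The *switch* has $M$ exits and the following queries, all neutral, with $k=1$.

- There are *hubs* $1,\dots,M$, which admit no recommendations. From hub $i$ the user takes exit $i$ with probability $\eta^i$. Otherwise she moves to a uniformly random set node $(i,j,l)$ with $j\ne i$ and $1\le l\le m$.
- The *set node* $(i,j,l)$ has $\tau=1$, and $\rho=1$ to each element node $(\{i,j\},\omega)$ with $\omega\in C_l$.
- For each unordered pair $\{i,j\}$ and each $\omega\in\Omega$, the *element node* $(\{i,j\},\omega)$ has $\tau=1$, and $\rho=1$ to hubs $i$ and $j$.

The switch has polynomial size. A table is *full* if every set node and element node recommends a query to which it has $\rho=1$.

LEMMA C.1. *If the input is splittable, some table sends a user entering at hub $i$ to exit $i$ with probability 1, for all $i$. If it is not, then for every full table there is an exit $i^*$ that is taken with probability at least $1-\delta$ from every hub.*

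PROOF. Suppose that a splitting exists. For each pair $\{i,j\}$, name its two colors $i$ and $j$, and let each element node recommend the hub of its color. Let the set node $(i,j,l)$ recommend an element of $C_l$ of color $i$. A user at hub $i$ then returns to hub $i$ until she takes exit $i$.

Now suppose that no splitting exists, and fix a full table. Let $T_{ij}$ be the probability that a user who leaves hub $i$ through a set node arrives next at hub $j$. The matrix $T$ is stochastic, and its nonzero entries are at least $p$.

For each pair $\{i,j\}$, the recommendations at the element nodes color $\Omega$ with $i$ and $j$. Some $C_l$ is monochromatic. If its color is $j$, the set node $(i,j,l)$ leads to hub $j$, so $T_{ij}>0$. If its color is $i$, then $T_{ji}>0$ in the same way.

Thus any two hubs are joined in at least one direction. Two distinct closed communicating classes would have no transitions between them. So $T$ has exactly one such class $K$, and it is reachable from every hub. Let $i^*=\min K$.

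From any hub, the chain $T$ reaches $i^*$ within $M-1$ steps with probability at least $p^{M-1}$. The expected number of visits to other hubs before reaching $i^*$ is therefore at most $B$. Each such visit causes an exit with probability at most $\eta$. So the user exits before first reaching $i^*$ with probability at most $\eta B$.

Afterwards she visits only hubs of $K$, and those other than $i^*$ have exit probability at most $\eta^{i^*+1}$. Each excursion from $i^*$ thus ends in a wrong exit with probability at most $B\eta^{i^*+1}$. The expected number of excursions is at most $\eta^{-i^*}$, since each visit to $i^*$ leads to exit $i^*$ with probability $\eta^{i^*}$. The total probability of a wrong exit is at most $2\eta B=\delta$. $\square$

**Theorem 5.3(b).**

PROOF. Choose an instance $I$ with $\mathrm{OPT}(I)\le s$ and $\mathrm{ADAPT}(I)>c$. By moving a little initial mass to an isolated neutral query, we may assume $\mathrm{OPT}(I)<s$.

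Take an adaptive strategy of value greater than $c$. By the geometric tail, for large $D$ its value stays above $c$ if it recommends nothing after the first $D$ queries. The modified strategy needs only finitely many memory states: the histories of length at most $D$, and one overflow state. Number them $1,\dots,M$. Let $Q(q,z)$ be the slate shown at $q$ in memory state $z$, and let $\mathrm{next}(z,q')$ be the memory state after moving to $q'$.

Let $L$ be the largest expected number of queries in a session of $I$ under a table. Choose a rational $\delta\in(0,1)$ with $\mathrm{OPT}(I)+\delta L\le s$. All these objects depend only on $U$, $c$ and $s$.

*Construction.* Given a SET SPLITTING input, build an instance $I'$ with one switch for each query $q$ of $I$. Exit $z$ of this switch is a query $X_{q,z}$ that has label $w(q)$ and admits no recommendations. From $X_{q,z}$, the user moves to hub $\mathrm{next}(z,q')$ of the switch of $q'$ with probability $\mathbf P^{Q(q,z)}_{q,q'}$. The initial mass $\pi_0(q)$ is placed in the switch of $q$, on the hub of the one-label history $w(q)$.

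Under every table, the user leaves each switch or terminates inside it with probability 1. The exits she visits follow the dynamics of $I$ under some random choice of slates. So $I'$ satisfies the termination assumption of Section 3.2.

*Splittable inputs.* Use the first table of Lemma C.1 in every switch. The session is then that of the adaptive strategy, with neutral labels inserted. Hence $\mathrm{OPT}(I')>c$.

*Unsplittable inputs.* Making a table full only prolongs sessions that would have ended at a set node or an element node. Since $U$ is cumulative, this does not lower the value. So consider a full table. Let $z(q)$ be the exit given by Lemma C.1 for the switch of $q$, and define a table of $I$ by $\sigma(q)=Q(q,z(q))$.

Say that a user *deviates* when she leaves the switch of some $q$ by an exit other than $z(q)$. Consider a sequence of queries of $I$, either a prefix of a session or a complete session. The probability of following it in $I'$ without deviating is at most its probability in $I$ under $\sigma$, and the utility is the same. Sessions without a deviation therefore contribute at most $\mathrm{val}(\sigma)$.

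For the same reason, the first deviation occurs at the $j$-th switch entered with probability at most $\delta\cdot\Pr_\sigma[\text{length}\ge j]$. Summing over $j$ gives at most $\delta L$. Since $U\le1$,
$$\mathrm{OPT}(I')\le\mathrm{OPT}(I)+\delta L\le s.\qquad\square$$

## D. IDEMPOTENT UTILITIES

**Theorem 5.4.**

PROOF. For $s>0$ let
$$\Phi(s)=s\int_s^\infty\frac{F(y)}{y^2}\,dy=\int_0^1F(s/\theta)\,d\theta.$$
The function $\Phi$ is continuous and nondecreasing. As $s$ decreases to 0, the ratio $\Phi(s)/s$ increases to $r_U$.

*The algorithm.* Solve the optimal-stopping equations
$$Y(q)=\max\Bigl\{U(w(q)),\ \max_Q\sum_{q'}\mathbf P^Q_{q,q'}Y(q')\Bigr\}.$$
They describe a transient MDP, so they are solved in polynomial time as in Appendix A. Let $\sigma(q)$ attain the inner maximum, and put $Y_0=\sum_q\pi_0(q)Y(q)$.

Along a session, consider the process $Y(q_1),Y(q_2),\dots$, set to 0 after termination. Under $\sigma$, it is a bounded martingale until the first query with $Y(q)=U(w(q))$. If such a query is reached, the utility of the session is at least $U(w(q))$. Optional stopping gives $\mathrm{val}(\sigma)\ge Y_0$.

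Under any adaptive strategy, the process is a nonnegative supermartingale. Let $Y^*$ be its maximum, and take any $s>0$ with $s\ge Y_0$. The maximal inequality gives $\Pr[Y^*\ge y]\le s/y$. So $Y^*$ is stochastically dominated by $s/\theta$, with $\theta$ uniform on $(0,1]$.

Every label $a$ in the session has $U(a)\le Y^*$, so the utility is at most $F(Y^*)$. Since $F$ is nondecreasing, $\mathrm{ADAPT}\le\Phi(s)$.

As $Y_0\le\mathrm{val}(\sigma)\le\mathrm{OPT}$, this proves $\Gamma_U\le\Phi$. If $r_U$ is finite, letting $s$ decrease to $Y_0$ also gives $\mathrm{ADAPT}\le r_U\,\mathrm{val}(\sigma)$.

*A matching example.* Let $s>0$ be rational. Put $y_0=s$, and let $y_1<\dots<y_m$ be the values $U(a)$ that exceed $s$. Take $k=1$ and neutral queries $H_0,\dots,H_m$ with $\tau=1$. The user starts at $H_0$.

- For $j<m$, the query $H_j$ has $\rho=y_j/y_{j+1}$ to $H_{j+1}$.
- For each label $a$ with $U(a)\le y_j$, the query $H_j$ has $\rho=1$ to a private query labeled $a$. That query returns to $H_j$ with probability $1-\eta$, where $\eta>0$ is small.

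A table leads the user toward the first $H_j$ at which it does not recommend $H_{j+1}$. She arrives with probability $s/y_j$. She then sees at most one non-neutral label $a$, possibly many times, and $U(a)\le y_j$. By idempotence, $\mathrm{OPT}\le s$.

Fix $\epsilon>0$. For each $j$, choose a word $x_j$ over the labels available at $H_j$ with $U(x_j)\ge F(y_j)-\epsilon$. An adaptive strategy spells $x_j$ at $H_j$ and then recommends $H_{j+1}$, or nothing if $j=m$. As $\eta\to0$, the probability that $x_j$ is the last word completed tends to $s/y_j-s/y_{j+1}$, where $y_{m+1}=\infty$. Letting $\eta\to0$ and then $\epsilon\to0$ gives
$$\Gamma_U(s)\ \ge\ \sum_{j=0}^m\Bigl(\frac{s}{y_j}-\frac{s}{y_{j+1}}\Bigr)F(y_j)=\Phi(s),$$
because $F$ is constant on each interval $[y_j,y_{j+1})$. Monotonicity of $\Gamma_U$ and continuity of $\Phi$ extend this to all $s>0$.

*Hardness.* Let $1\le r<r_U$. Choose positive rationals $s$ and $c$ with $rs<c<\Gamma_U(s)$. If $\mathrm{OPT}\ge c$, an $r$-approximation returns a table of value at least $c/r>s$. If $\mathrm{OPT}\le s$, the returned table has value at most $s$.

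The value of a table can be computed within any fixed error $\delta$, by solving a linear system for the finite-state utility $U_\delta$ of Appendix C. Taking $\delta<c/r-s$ distinguishes the two cases, which is NP-hard by Theorem 5.3(b). $\square$
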